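# Any Learning Curve Is Possible: The Limits of Clipped Curiosity Bonuses under Exact Natural Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Curiosity-Driven Exploration (CDE) adds a bonus to each token's advantage and caps it at a $1/\kappa$ fraction of that advantage, so no sign is ever flipped. We determine how much protection this cap gives. We work with binary rewards, an exact critic, tabular softmax policies and the small-step natural-gradient limit of PPO. For Monte Carlo advantages, responses of length $H$ and $\kappa\ge3$, there is a transition at $H\asymp\kappa^2$. If $H\le\kappa^2/4$, every clipped bonus keeps the learning speed within a factor of two of the speed without a bonus. Once $H/\kappa^2$ exceeds a constant that depends on the target curve and tolerance, **any continuous learning curve** can be approximated, using a suitable base policy and a fixed bonus that depends only on position and token. The curve can be played over any time from $O(\kappa/\sqrt H)$ to $\exp(\Omega(H/\kappa))$, and both limits are optimal up to their constants. Constant base perplexity suffices for times up to $H$. Much longer stalls provably require very unlikely correct responses. Clipping against the one-step temporal difference removes the dependence on length.

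## 1 Introduction

Reinforcement learning with verifiable rewards (RLVR) trains a language model on the correctness of its final answers. Exploration bonuses are often added to this signal, and they need a safeguard against overriding it. CDE (Dai et al., 2025) uses clipping. Its actor bonus is capped by a fraction of the response's reward, and its critic bonus by a fraction of each token's advantage. The experiments use clipping ratio $\kappa=3$ and responses of up to 3K tokens.

The two bonuses come with different kinds of theory. For the actor bonus, Dai et al. analyze a KL-proximal policy update in which clipping preserves the sign of the reward. For the critic bonus, they prove that disagreement between value heads estimates a pseudo-count bonus, but they do not analyze the policy update. It is natural to ask whether the protection that clipping gives the actor bonus extends to the critic bonus.

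A simple example shows that it does not extend in full (Section 3.1). The cap is proportional to a *sampled* advantage, which contains the randomness of the whole remaining response. The useful signal is the *expected* advantage of one token, which can be smaller by a factor of $\sqrt H$.

In this work we determine how far the protection does extend, for exact natural policy gradient with binary rewards. Let $N=\min\{H,1/(1-\lambda)\}$, where $\lambda$ is the parameter of generalized advantage estimation (GAE).

(i) Theorem 3.2 gives three guarantees that hold for every clipped bonus. One limits the learning speed, and two limit the cumulative error.

(ii) Theorem 3.3, our main result, shows that when $N/\kappa^2$ is large, accuracy can follow any prescribed continuous curve over a wide range of time scales. For $\lambda=1$, it matches all three guarantees up to constants, one of which is in an exponent.

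For example, with $\lambda=1$ and $H/\kappa^2$ large, a policy can start at 99% accuracy, fall to 1% and stay there for time $\exp(\Omega(H/\kappa))$. Without the bonus, the same policy improves monotonically.

These are worst-case results about the clipping rule. We choose the bonus table ourselves, and we do not claim that a trained multi-head critic would produce it.

## 2 Preliminaries: RLVR, PPO and the Clipped Bonus

### 2.1 Values and Advantages

Fix a prompt and a finite vocabulary. A response $o=(o_1,\dots,o_H)$ receives a deterministic reward $r(o)\in\{0,1\}$. Write $s_h=o_{\le h}$. The policy has a separate logit for each prefix and token, so $\pi(a\mid s)\propto e^{\theta(s,a)}$. The critic is exact: $V(s)=\mathbb E_\pi[r\mid s]$. The **accuracy** is $p=V(\varnothing)$.

The temporal differences and undiscounted GAE advantages (Schulman et al., 2016) are

$$\delta_h=V(s_h)-V(s_{h-1}),\qquad A_h=\sum_{l=h}^H\lambda^{l-h}\delta_l,\qquad \lambda\in[0,1].$$

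The case $\lambda=1$ gives the Monte Carlo advantage $r-V(s_{h-1})$, and then $N=H$. We write $\sigma(z)=1/(1+e^{-z})$ and $\operatorname{logit}=\sigma^{-1}$.

### 2.2 The Shaped Update

CDE evaluates a bonus $B\ge0$ at the prefix reached by the chosen token, and uses the advantage

$$\widehat A_h=A_h+\min\{|A_h|/\kappa,\;B(s_h)\}.\tag{1}$$

We have absorbed its weight $\omega$ and scale $\alpha$, so our $\kappa$ and $B$ are its $\kappa/\omega$ and $\omega\alpha B_{\rm critic}$. Using rewards $\pm1$ only rescales $B$ and time. We assume $\kappa\ge3$ throughout.

A KL-proximal step at each prefix gives

$$\pi^+(a\mid s)\propto\pi(a\mid s)\exp\big(\eta\,\mathbb E[\widehat A_h\mid s_h=sa]\big).$$

This is the token-level counterpart of the update in Appendix D of Dai et al. As $\eta\to0$, with time $t$ equal to $\eta$ times the number of steps, it becomes the natural policy gradient flow

$$\dot\theta(s,a)=V(sa)-V(s)+b(s,a),\qquad b(s,a)=\mathbb E\big[\min\{|A_h|/\kappa,B(sa)\}\mid s_h=sa\big].\tag{2}$$

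All our results concern this flow.

We have $\partial p/\partial\theta(s,a)=\pi(sa)(V(sa)-V(s))$, where $\pi(sa)$ is the probability of the prefix $sa$. The $\delta_h$ are martingale differences, so $\sum_h\mathbb E\delta_h^2=p(1-p)$. Therefore

$$\dot p=p(1-p)+\sum_{h=1}^H\mathbb E[\delta_h\,b(s_{h-1},o_h)].\tag{3}$$

We measure progress by the **speed** $\frac{d}{dt}\operatorname{logit}p_t$ and the **cumulative error** $W=\int_0^\infty(1-p_t)\,dt$. Without a bonus, every instance with $0<p_0<1$ has speed $1$ and $W=\log(1/p_0)$.

## 3 The Limits of Clipped Curiosity

We begin with an example, then state what clipping guarantees and what it permits. The proofs are in the appendices.

### 3.1 Challenge of Token-Level Clipping

Let $n$ be odd. The base policy writes $n$ fair bits and then an answer. The answer is correct with probability $1/4$ if most of the bits are ones, and with probability $3/4$ otherwise. Each of the first $n$ tokens earns bonus $1/(4\kappa)$ if it is a one. All other bonuses are zero.

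**Proposition 3.1.** *For $\lambda=1$, the initial speed on this instance is at most $1-\sqrt{2n/\pi}/(8\kappa)$.*

For $\kappa=3$ and $H=3000$, this is below $-0.8$. Accuracy initially falls at least four-fifths as fast as it would otherwise rise, although every sampled advantage keeps its sign.

### 3.2 What the Clip Guarantees

**Theorem 3.2.** *Consider any solution of (2) with $0<p_0<1$. The bonus may depend on time and on the policy. Let $q$ be the smallest base probability of a correct response. Then:*

*(i) the speed lies in $[\,1-\sqrt N/\kappa,\;1+\sqrt N/\kappa\,]$;*

*(ii) $W\le e^{4H/\kappa}\log(1/p_0)$;*

*(iii) $W\le\frac32\log(1/q)$.*

Part (i) gives monotone improvement when $N<\kappa^2$. Parts (ii) and (iii) hold at every length, but they can be much weaker than the bonus-free identity $W=\log(1/p_0)$. One loses an exponential factor. The other replaces the total probability of the correct responses by that of the rarest one.

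### 3.3 What the Clip Permits

**Theorem 3.3 (Any learning curve).** *For every continuous $F:[0,1]\to[0,1]$ and every $\varepsilon>0$, there is $C=C(F,\varepsilon)\ge1$ with the following property. Suppose that*

$$N\ge C\kappa^2\qquad\text{and}\qquad\frac{C\kappa}{\sqrt N}\le T\le\exp\Big(\frac{N}{C\kappa}\Big).$$

*Then there are a base policy on $\{0,1\}^H$, a verifier that reads one token, and a time-independent bonus $B(s_h)=\beta_h o_h$, such that the flow (2) satisfies*

$$|p_t-F(t/T)|\le\varepsilon\qquad\text{for all }0\le t\le T.$$

*Moreover, $-\log\pi_0(o)\le C(H+T)$ for every response $o$.*

**Intuition.** The construction has three parts.

- **A clock.** Over a short time, the bonus tilts many fair tokens while the reward barely moves their joint law. The fraction of ones then records the training time. The answer token reads this clock and succeeds with the prescribed probability.
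- **Stretching.** We prepend a token that chooses between two copies of the construction, one slightly ahead in training and one slightly behind. The bonus gradually moves probability to the copy that is behind, which slows the observed curve. The effect compounds, and $O(\kappa^2)$ tokens stretch the time scale to order $\kappa^{5/4}$.
- **Pausing.** On that scale the bonus has time to switch a token almost completely. Each new token can then insert a pause whose length is of order $1/\kappa$ times the current duration. The duration grows exponentially.

The key estimate is that two time shifts of one bounded curve have almost the same integral. The reward's total effect on each prepended token is therefore bounded by the size of the shift, while the bonus keeps accumulating.

## 4 Consequences

### 4.1 Main Comparison

Take $\lambda=1$. Let $W^*(H,\kappa,\Lambda)$ be the supremum of $W$ over all bonuses and all instances with $p_0\ge1/2$ and $q\ge e^{-\Lambda}$.

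**Corollary 4.1.** *If $H\le\kappa^2/4$, then $W^*\le2\log2$. There is an absolute constant $C$ such that, if $H\ge C\kappa^2$ and $\Lambda\ge CH$, then*

$$\frac1C\min\{\Lambda,\;e^{H/(C\kappa)}\}\;\le\;W^*\;\le\;\min\{\tfrac32\Lambda,\;e^{4H/\kappa}\}.$$

Without a bonus, all these instances have $W\le\log2$. We draw four conclusions.

- **The transition is abrupt.** With no restriction on $q$, increasing $H$ by a constant factor near $\kappa^2$ raises the worst-case cumulative error from $O(1)$ to $e^{\Omega(\kappa)}$.
- **The range of times in Theorem 3.3 is optimal.** By Theorem 3.2(i), moving from accuracy $1/4$ to $3/4$ takes time $\Omega(\kappa/\sqrt N)$ when $N\ge\kappa^2$. By Theorem 3.2(ii), accuracy can remain near $1/2$ only for time $e^{O(H/\kappa)}$. This matches the upper end when $N=H$.
- **Long collapses do not require large perplexity.** For $\lambda=1$ and $H/\kappa^2$ sufficiently large, the choice $T=H$ is allowed. Every response then has base perplexity at most a constant. Accuracy can still fall from 99% to 1% and remain there for time $H/2$.
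- **Exponential stalls require extreme base policies.** By Theorem 3.2(iii), cumulative error $W$ is possible only if some correct response has probability at most $e^{-2W/3}$.

### 4.2 Understanding Which Bonuses Are Safe

The failure needs a bonus that distinguishes between tokens and a cap that includes future randomness. Three nearby designs avoid it.

**Proposition 4.2.** *In each of the following variants, the speed lies in $[1-1/\kappa,\,1+1/\kappa]$ for every $H$.*

*(a) The cap in (1) is $|\delta_h|/\kappa$.*

*(b) In place of (1), a bonus in $[0,1/\kappa]$ is added to the response's reward, and the critic is exact for this shaped reward.*

*(c) We have $\lambda=1$, and the bonus in (1) depends on $s_{h-1}$ but not on $o_h$.*

Variant (b) covers CDE's perplexity bonus. Variant (c) covers the entropy bonus of Cheng et al. (2025) when it is used with an exact critic and Monte Carlo advantages. Variant (a) repairs the critic bonus, at the price of also limiting how much it can accelerate learning.

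## 5 Related Work

### 5.1 Advantage Shaping for LLM Reasoning

The cap $|A|/\kappa$ appears in Cheng et al. (2025), who motivate it by preservation of the advantage's sign. Dai et al. (2025) apply it to a bonus on the next prefix, which is the rule studied here. Liu et al. (2026) prove sign preservation for a response-level version. Zhang et al. (2026) give conditions under which positive token weights yield an ascent direction. To our knowledge, neither the threshold $H\asymp\kappa^2$ nor the possible learning curves of (1) have been determined before.

Ng et al. (1999) and Forbes et al. (2025) study shaping that preserves optimal policies. In our setting the optimum is always reached in the limit, and the question is what happens before then. The logistic law without a bonus is the classical replicator equation. Mroueh (2025) studies related recursions for the success probability under GRPO.

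### 5.2 Lower Bounds for Policy Optimization

Exact natural policy gradient has polynomial convergence guarantees (Agarwal et al., 2021). Barua and Khodadadian (2026) give matching finite-horizon bounds for uniform initialization and step size $1/H$. Li et al. (2021) use cascading delays to show that *ordinary* softmax policy gradient can take exponential time. Nota and Thomas (2020) show that a biased update with shared parameters can approach the worst policy. Our construction uses natural gradients, shares no parameters and controls the whole learning curve.

The form of Theorem 3.3 is inspired by the prescribed convergence curves for GMRES of Greenbaum et al. (1996). Andrade et al. (2021) prove a universality result for replicator dynamics with a freely chosen payoff matrix. Here the only addition to the correctness reward is a small, fixed bonus.

Two ingredients of our supporting results are standard. The factor $\sqrt H$ reflects the maximal variation of a bounded martingale (Mertens and Zamir, 1977). Theorem 3.2(ii) reweights the KL potential argument of Even-Dar et al. (2009) and Agarwal et al. (2021).

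## 6 Conclusion and Future Work

Under exact natural policy gradient, CDE's token-level clip guarantees monotone improvement for all instances and bonuses only when $\kappa$ is at least of order $\sqrt N$. When $\kappa$ is a sufficiently small multiple of $\sqrt N$, a fixed bonus can produce any given continuous learning curve to a given tolerance.

Three questions remain. The first is whether bonuses that decay with visitation allow the same behavior. The second is the longest possible stall when $1/(1-\lambda)\ll H$, where our exponents $N/\kappa$ and $H/\kappa$ differ. The third is how much of the effect appears at practical lengths. The constants in Theorem 3.3 are large, and Proposition 3.1 is our only lower bound evaluated at the length used in CDE's experiments.

## A Proof for the Guarantees (Theorem 3.2)

Summation by parts gives

$$A_h=G_h-V(s_{h-1}),\qquad G_h=(1-\lambda)\sum_{l=h}^{H-1}\lambda^{l-h}V(s_l)+\lambda^{H-h}r.\tag{4}$$

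In particular, $G_h\in[0,1]$ and $\mathbb E[G_h\mid s_h]=V(s_h)$.

**Part (i).** Orthogonality of martingale differences gives

$$\sum_h\mathbb EA_h^2=\sum_l\mathbb E\delta_l^2\sum_{h\le l}\lambda^{2(l-h)}\le Np(1-p).$$

By Cauchy–Schwarz, the sum in (3) has absolute value at most

$$\kappa^{-1}\sum_h\mathbb E|\delta_hA_h|\le\frac{\sqrt N}{\kappa}\,p(1-p).$$

Dividing (3) by $p(1-p)$ proves the claim.

**Part (ii).** Let $\bar b(s)=\sum_a\pi(a\mid s)b(s,a)$. Given $s_{h-1}=s$, the advantage $A_h$ has mean zero and is at most $1-V(s)$. Hence $\bar b(s)\le2(1-V(s))/\kappa$, and

$$\frac d{dt}\log\pi(a\mid s)=V(sa)-V(s)+b(s,a)-\bar b(s)\ge\chi\,(1-V(s))-(1-V(sa)),$$

where $\chi=1-2/\kappa$.

Let $\pi^*=\pi_0(\cdot\mid r=1)$, and define

$$u_h=\mathbb E_{\pi^*}[1-V_t(s_h)],\qquad K_h=\mathbb E_{\pi^*}\,\mathrm{KL}\big(\pi^*(\cdot\mid s_{h-1})\,\|\,\pi_t(\cdot\mid s_{h-1})\big).$$

Then $-\dot K_h\ge\chi u_{h-1}-u_h$. Multiply by $\chi^{-h}$ and sum over $h$. Since $u_H=0$, the right side telescopes to $u_0=1-p_t$. Integrating, and using $K_h\ge0$ and the chain rule for KL divergence, we obtain

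$$W\le\chi^{-H}\sum_hK_h(0)=\chi^{-H}\log(1/p_0).$$

Finally, $\chi^{-1}\le e^{4/\kappa}$ for $\kappa\ge3$.

**Part (iii).** Call a prefix *live* if it has a correct completion. For live $s$, let $q(s)$ be the smallest base probability, conditional on $s$, of such a completion. Set $\nu=1-1/\kappa$ and

$$\Phi_x(t)=\frac{xe^{\nu t}}{1-x+xe^{\nu t}},$$

which is increasing in $x$. We prove $V_t(s)\ge\Phi_{q(s)}(t)$ by backward induction. For a complete correct response, both sides equal one.

For a shorter live prefix $s$, let $x$ be the minimum of $q(sa)$ over its live children. Let $M_t$ be the probability of choosing a live child. Then $q(s)\le M_0x$, and the induction hypothesis gives $V_t(s)\ge M_t\Phi_x(t)$. If every child is live, we are done.

Otherwise, a token leading to a child that is not live has $A_h=-V(s)$, so its bonus is at most $V(s)/\kappa$. The average value of the live children is $V(s)/M$, and their bonuses are nonnegative. Therefore

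$$\frac d{dt}\operatorname{logit}M\ge\frac{V(s)}M-\frac{V(s)}\kappa\ge\nu\,\frac{V(s)}M\ge\nu\Phi_x.$$

The integral of the last expression over $[0,t]$ is $\log Z$, where $Z=1-x+xe^{\nu t}$. It follows that

$$V_t(s)\ge\frac{M_0Z}{1-M_0+M_0Z}\cdot\frac{xe^{\nu t}}Z=\Phi_{M_0x}(t)\ge\Phi_{q(s)}(t).$$

At the root this gives $W\le\int_0^\infty(1-\Phi_q)\,dt=\nu^{-1}\log(1/q)$, and $\nu\ge2/3$. ∎

## B Proof for Arbitrary Learning Curves (Theorem 3.3)

### B.1 Setup

By uniform approximation and a change of $\varepsilon$, we may assume that $\varepsilon\le1/8$ and that $F:\mathbb R\to[2\varepsilon,1-2\varepsilon]$ is $L$-Lipschitz, with $L\ge1$. Constants in $O(\cdot)$ depend only on $L$ and $\varepsilon$.

A **block** of depth $k$ consists of:

- responses in $\{0,1\}^k$, with reward $r=o_k$;
- a fixed bonus $B(s_h)=\beta_ho_h$, with $\beta_k=0$;
- a solution $(\pi_t)_{t\in\mathbb R}$ of (2).

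Its **curve** is $f(t)=p_t$. We call $o_k$ the answer token. In terms of $z(s)=\theta(s,1)-\theta(s,0)$, the flow is

$$\dot z(s)=V(s1)-V(s0)+b(s,1).\tag{5}$$

This vector field is bounded and locally Lipschitz, so solutions exist uniquely for all real times. A time shift of a solution is again a solution. The equation at $s$ involves only the subtree rooted at $s$. Answer tokens satisfy $\dot z=1$.

All our blocks will satisfy

$$(1-\lambda)k\le\varepsilon/2,\qquad0\le\beta_h\le\varepsilon/(2\kappa).\tag{6}$$

We assume this in the lemmas and verify it in Section B.5.

**Lemma B.1.** *At a prefix $s$ of length $h-1$, we always have $0\le b(s,1)\le\beta_h$. If $V(s)\in[\varepsilon,1-\varepsilon]$, then $b(s,1)=\beta_h$.*

*Proof.* The first claim is immediate. By (4), $|G_h-r|\le1-\lambda^{k-h}\le\varepsilon/2$. If $V(s)\in[\varepsilon,1-\varepsilon]$, then $|r-V(s)|\ge\varepsilon$. Thus $|A_h|/\kappa\ge\varepsilon/(2\kappa)\ge\beta_h$ on every continuation. ∎

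Call a block **$(\tau,\rho,a)$-accurate** if $|f(t)-F(t/\tau)|\le a$ whenever $|t|\le\rho\tau$.

### B.2 The Clock

**Lemma B.2.** *Let $R=16L/\varepsilon$. There is $\tau_0=\tau_0(L,\varepsilon)\in(0,\varepsilon]$ such that, for all $0<\tau\le\tau_0$ and $0<\beta\le\varepsilon/(2\kappa)$, there is a $(\tau,2,\varepsilon/4)$-accurate block of depth $n+1$, where $n=\lceil R^2/(\beta\tau)^2\rceil$.*

*Proof.* Give each of the first $n$ positions bonus coefficient $\beta$. At time zero, let these tokens be fair bits, and let the answer be correct with probability $F(U)$, where

$$U=\frac4{\beta\tau}\Big(\frac1n\sum_{h\le n}o_h-\frac12\Big).$$

Fix $|t|\le2\tau$. Between times $0$ and $t$, each answer probability moves by at most $\tau/2$. Hence

$$|f(t)-\mathbb E_{\pi_t}F(U)|\le\tau/2,\tag{7}$$

and all values before the answer stay in $[\varepsilon,1-\varepsilon]$. By Lemma B.1, the first $n$ tokens have logits

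$$z_t(s)=\beta t+\Gamma_t(s),\qquad\Gamma_t(s)=\int_0^tg_u(s)\,du,\qquad g_u(s)=V_u(s1)-V_u(s0).$$

For $u$ between $0$ and $t$, let $\mu_u$ be the law of $n$ tokens with logits $\beta t+\Gamma_u(s)$. Then $\mu_t$ is the true law at time $t$, and $\mu_0$ is a product law.

Under $\mu_0$, the mean of $U$ is $\frac2{\beta\tau}\tanh(\beta t/2)$. This is within $\tau^2$ of $t/\tau$, because $|x-\tanh x|\le|x|^3/3$. The standard deviation of $U$ is at most $2/R$. Therefore

$$|\mathbb E_{\mu_0}F(U)-F(t/\tau)|\le L(\tau^2+2/R).\tag{8}$$

It remains to compare $\mu_0$ with $\mu_t$. Fix $u$, and write

$$y_h=\pi_u(1\mid s_{h-1}),\qquad v_h=y_h(1-y_h)g_u(s_{h-1})^2,\qquad Q=\sum_{h\le n}v_h.$$

Under $\pi_u$ we have $v_h=\mathbb E[\delta_h^2\mid s_{h-1}]$. Hence $\mathbb E[\sum_{l\ge h}v_l\mid s_{h-1}]\le\operatorname{Var}(r\mid s_{h-1})\le1/4$, and

$$\mathbb E_{\pi_u}Q^2\le2\sum_h\mathbb E_{\pi_u}\Big[v_h\sum_{l\ge h}v_l\Big]\le\frac18.$$

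The logits of $\mu_u$ and $\pi_u$ differ by at most $2\beta\tau\le1$. Shifting a Bernoulli logit by $x$, with $|x|\le1$, multiplies the variance by at most $e$. It also gives $\chi^2$-divergence at most $(e^{|x|}-1)^2/4\le x^2$. Conditioning on one token at a time yields

$$\mathbb E_{\pi_u}(d\mu_u/d\pi_u)^2\le(1+4\beta^2\tau^2)^n\le e^{4R^2+1}.$$

The score

$$S=\partial_u\log\mu_u=\sum_{h\le n}\big(o_h-\mu_u(1\mid s_{h-1})\big)g_u(s_{h-1})$$

is a sum of martingale differences under $\mu_u$. By the variance comparison and Cauchy–Schwarz,

$$\mathbb E_{\mu_u}S^2\le e\,\mathbb E_{\mu_u}Q\le e\sqrt{e^{4R^2+1}/8}\le4e^{2R^2}.$$

Thus $|\partial_u\mathbb E_{\mu_u}F(U)|=|\mathbb E_{\mu_u}[F(U)S]|\le2e^{R^2}$. Integrating in $u$ and using (7) and (8), we get

$$|f(t)-F(t/\tau)|\le\tau/2+L\tau^2+\varepsilon/8+4\tau e^{R^2}.$$

This is at most $\varepsilon/4$ if $\tau_0$ is small enough. ∎

### B.3 Stretching

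Given a block with curve $f$, we **add a layer with parameters $(d,\beta,t_c)$** by prepending one token with bonus coefficient $\beta$. After token $0$, the policy at time $t$ is the old policy at time $t+d$. After token $1$, it is the old policy at time $t-d$. The new logit $z$ solves (5) with $z(t_c)=0$.

Both subtrees solve the flow and use the same bonus table, so the result is a block. Its curve is

$$f^+(t)=(1-\sigma(z(t)))\,f(t+d)+\sigma(z(t))\,f(t-d).\tag{9}$$

Let $b(t)$ be the expected clipped bonus of the new token $1$. Since $0\le f\le1$,

$$\int_{t_c}^t[f(u+d)-f(u-d)]\,du=\int_{t-d}^{t+d}f-\int_{t_c-d}^{t_c+d}f\;\in\;[-2d,2d].$$

Consequently, for all real $t$,

$$\Big|z(t)-\int_{t_c}^tb(u)\,du\Big|\le2d.\tag{10}$$

**Lemma B.3.** *Start with a $(\tau,\rho,a)$-accurate block, where $\rho\le2$. Add $n\ge1$ layers with parameters $(d,\beta,0)$. Put $\vartheta=\beta d/2$, and suppose that $\beta\tau\le1$ and $n\vartheta\le1/4$. Let $0<w<\rho$ satisfy*

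$$w^2\ge4\Big(\frac{\sqrt{d/\beta}}\tau+\frac d{\beta\tau}+\beta^2\tau^2\Big),\qquad a+2Lw\le\varepsilon.$$

*Then the resulting block is $(\tau(1-\vartheta)^{-n},\,\rho-w,\,a+2Lw)$-accurate.*

*Proof.* Let $f_i$ be the curve after $i$ layers, and let $z_i$ be the logit of layer $i$. Set $\rho'=\rho-w$ and $\tau_i=\tau(1-\vartheta)^{-i}$, so that $\tau\le\tau_i\le4\tau/3$. (Within this proof, the scale with index zero is $\tau$.) We show by induction on $j$ that the block after $j$ layers is $(\tau_j,\rho',a+2Lw)$-accurate. The case $j=0$ is given.

Let $1\le i\le j$. By the induction hypothesis and (9), $f_i(t)\in[\varepsilon,1-\varepsilon]$ whenever $|t|\le\rho'\tau_{i-1}-d$. Also $\rho'(\tau_i-\tau_{i-1})=\rho'\vartheta\tau_i\le4d/3$. Lemma B.1 therefore gives $b(t)=\beta$ in layer $i$ whenever $|t|\le\rho'\tau_i-3d$. At other times $b(t)\in[0,\beta]$. By (10),

$$|z_i(t)-\beta t|\le5d+\beta(|t|-\rho'\tau_i)_+\qquad\text{for all }t.\tag{11}$$

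Fix $|t|\le\rho'\tau_j$. Define a random walk by $X_j=t$ and

$$X_{i-1}=\begin{cases}X_i-d&\text{with probability }\sigma(z_i(X_i)),\\X_i+d&\text{otherwise.}\end{cases}$$

By (9), $f_j(t)=\mathbb Ef_0(X_0)$. Let $Y_i=X_i/\tau_i$ and $\Delta_i=|Y_i-Y_j|$. Then

$$\mathbb E[Y_{i-1}-Y_i\mid X_i]=\frac d{\tau_{i-1}}\Big(\frac{\beta X_i}2-\tanh\frac{z_i(X_i)}2\Big).\tag{12}$$

Since $|Y_j|\le\rho'\le2$, inequality (11) gives $|z_i(X_i)-\beta X_i|\le5d+\beta\tau_i\Delta_i$. The function $x-\tanh x$ is 1-Lipschitz and has absolute value at most $|x|^3/3$, so

$$\Big|\frac{\beta X_i}2-\tanh\frac{\beta X_i}2\Big|\le\frac{(\beta\tau_i)^3}3+\frac{\beta\tau_i\Delta_i}2.$$

It follows that the absolute value of (12) is at most

$$\frac{5d^2}{2\tau}+d\beta^3\tau^2+\frac83\vartheta\Delta_i.$$

Each increment of $Y$ has conditional variance at most $d^2/\tau^2$. Split $Y_i-Y_j$ into its drift and martingale parts, and use $nd\le1/(2\beta)$. For $M=\max_{i\le j}\mathbb E\Delta_i$, we obtain

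$$M\le\frac{\sqrt{d/\beta}}\tau+\frac{5d}{4\beta\tau}+\frac{\beta^2\tau^2}2+\frac23M.$$

Hence $M\le w^2$. Markov's inequality gives $\Pr(|Y_0|>\rho)\le\Pr(\Delta_0>w)\le w$. Using the accuracy of the original block, and $w\le1\le L$,

$$|f_j(t)-F(t/\tau_j)|\le a+w+Lw^2\le a+2Lw.$$

This completes the induction. ∎

### B.4 Pausing

Let $m=\lceil8L/\varepsilon\rceil$, and let $I_1,\dots,I_m$ be consecutive closed intervals with shared endpoints. A curve **follows these intervals with error $a$** if $|f(t)-F(i/m)|\le a$ for every $i$ and every $t\in I_i$.

**Lemma B.4.** *Suppose that a block's curve follows $I_1,\dots,I_m$ with error $a\le\varepsilon$. Let $I_i$ have length $\ell$ and midpoint $t_c$. Add a layer $(d,\beta,t_c)$ with $0<d\le\beta\ell/12$. Extend $I_i$ by $d$ at each end, and translate the other intervals outward by $d$. Then the new curve follows the new intervals with error $a+e^{-\beta\ell/4}$.*

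*Proof.* If $|t-t_c|\le\ell/2-d$, then both $t-d$ and $t+d$ lie in $I_i$. By (9), $|f^+(t)-F(i/m)|\le a$. In particular, Lemma B.1 gives $b(t)=\beta$ on this range.

For $t\ge t_c+\ell/2-d$, inequality (10) and $b\ge0$ give

$$z(t)\ge\beta(\ell/2-d)-2d\ge\beta\ell/4.$$

Thus $|f^+(t)-f(t-d)|\le e^{-\beta\ell/4}$. If such a $t$ lies in a new interval, then $t-d$ lies in the corresponding old interval. The case $t\le t_c-\ell/2+d$ is symmetric, with $f(t+d)$ in place of $f(t-d)$. ∎

### B.5 Assembly

Let $\bar\beta=c/\kappa$, where $c\le\varepsilon/2$ is a small constant depending on $L$ and $\varepsilon$. Let $\tau_0$ be the constant of Lemma B.2.

**Step 1: the clock.** Apply Lemma B.2 with $\beta=\bar\beta$ and $\tau=\min\{T,\tau_0\}$. If $T\le\tau_0$, we already have the required curve, at depth $O(\kappa^2/T^2)$. Otherwise the depth is $O(\kappa^2)$, and we continue.

**Step 2: stretching to $\tau_*=\min\{T,\tau_0\bar\beta^{-5/4}\}$.** We apply Lemma B.3 in stages. A stage that starts at scale $\tau=\tau_0x<\tau_*$ uses

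$$\beta=\bar\beta x^{-1/4},\qquad d=\xi\bar\beta x^{1/2},\qquad n=\lfloor1/(4\vartheta)\rfloor,$$

where $\xi\le1$ is a small constant.

Since $1\le x\le\bar\beta^{-5/4}$, we have $\beta\tau\le\bar\beta^{1/16}\le1$ and $\vartheta=\xi\bar\beta^2x^{1/4}/2\le1/4$. Hence $n\vartheta\ge1/8$, and a full stage multiplies the scale by at least $e^{1/8}$. In the last stage, we keep $n$ and decrease $d$ so that the final scale is exactly $\tau_*$.

In every stage we may take

$$w=2\Big(\frac{\sqrt\xi\,x^{-5/8}}{\tau_0}+\frac{\xi x^{-1/4}}{\tau_0}+\bar\beta^2x^{3/2}\Big)^{1/2}.$$

The successive values of $x$ grow geometrically. So, for an absolute constant $C'$,

$$\sum_{\rm stages}w\le C'\big(\xi^{1/4}\tau_0^{-1/2}+\bar\beta^{1/16}\big).$$

Choose $\xi$ and $c$ so small that $2L\sum w\le\varepsilon/4$. Then the hypotheses of Lemma B.3 hold at every stage, and the result is $(\tau_*,1,\varepsilon/2)$-accurate. The number of added layers is at most

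$$\sum_{\rm stages}\frac{x^{-1/4}}{2\xi\bar\beta^2}=O(\kappa^2).$$

If $\tau_*=T$, we have the required curve. Otherwise we continue. By decreasing $c$, we may assume in this case that $\tau_*\ge1$.

**Step 3: pausing to $T$.** Divide $[0,\tau_*]$ into $m$ intervals of length $\ell_0=\tau_*/m$. The curve follows them with error $\varepsilon/2+L/m\le5\varepsilon/8$.

We proceed in rounds. When all intervals have length $\ell$, apply Lemma B.4 once to each, with $\beta=\bar\beta$ and $d=\bar\beta\ell/12$. Their common length becomes $(1+\bar\beta/6)\ell$. In the last round, decrease $d$ so that this length is exactly $T/m$. This adds $O(1+\kappa\log T)$ layers.

The total additional error is at most

$$m\sum_{j\ge0}\exp\Big(-\frac{\bar\beta\ell_0}4\Big(1+\frac{j\bar\beta}6\Big)\Big)=\frac{m\,e^{-\bar\beta\ell_0/4}}{1-e^{-\bar\beta^2\ell_0/24}}.$$

Since $\bar\beta\ell_0=(\tau_0/m)\bar\beta^{-1/4}$, this tends to zero as $\bar\beta\to0$. Choose $c$ so that it is at most $\varepsilon/8$ for all $\bar\beta\le c$. The error then never exceeds $3\varepsilon/4$, so Lemma B.4 applies throughout.

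Shift time so that the first interval starts at zero. For $0\le t\le T$,

$$|f(t)-F(t/T)|\le3\varepsilon/4+L/m<\varepsilon.$$

**Step 4: the length.** In all cases, the final depth is

$$k=O\big(\kappa^2/T^2+\kappa^2+\kappa\max\{0,\log T\}\big).$$

The hypotheses of the theorem make this $O(N/C)$. For large $C$, we therefore have $k\le\varepsilon N/2$. This gives $k\le H$ and verifies (6) for every block used.

Finally, append $H-k$ fair tokens with zero bonus, which the verifier ignores. Their temporal differences vanish, so their logits do not move and the earlier advantages are unchanged.

### B.6 The Base Probabilities

It remains to show that $-\log\pi_0(o)=O(H+T)$. A token with logit $z$ contributes at most $\log2+|z|$, so it suffices to bound the logits along a response. We use the time coordinate from before the final shift.

Let $R_0=\operatorname{logit}(1-2\varepsilon)$. Number the added layers in their order of construction, and write $d^{(j)}$ and $\beta^{(j)}$ for their parameters. Put $D_j=\sum_{i\le j}d^{(i)}$, with $D_0=0$.

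In the block after $j$ layers, every answer logit at time $t$ is within $D_j+R_0$ of $t$. All values before the answer therefore lie between $\sigma(t-D_j-R_0)$ and $\sigma(t+D_j+R_0)$. By (4),

$$\mathbb E[\,|A_h|\mid s_h=s1]\le\min\{V(s1)+V(s),\;2-V(s1)-V(s)\}.$$

So a token of this block with bonus coefficient $\beta$ has $b(t)\le\min\{\beta,e^{D_j+R_0-|t|}\}$. Integrating and using (10) gives

$$\sup_t|z_j(t)|\le2d^{(j)}+2\beta^{(j)}(D_j+R_0)+2.\tag{13}$$

There are four kinds of token to consider, besides the fair padding.

- **Clock tokens.** The same argument with $j=0$ gives $\int_{\mathbb R}b=O(1)$. Also $|V(s1)-V(s0)|\le\sigma(t+R_0)-\sigma(t-R_0)$, which has integral $2R_0$. These logits are zero at time zero, so they are $O(1)$ at all times.
- **Stretching tokens.** A stage adds at most $x^{1/4}/(2\bar\beta)$ to $D_j$. Summing geometrically gives $\beta^{(j)}D_j=O(1)$. Also $d^{(j)}\le1$, so (13) is $O(1)$. At the end of Step 2, $D_j=O(\kappa^{21/16})=O(\kappa^{4/3})$.
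- **Pausing tokens.** In a round that starts at length $\ell$, we have $D_j=O(\kappa^{4/3}+\ell)$. So (13) is $O(\kappa^{1/3}+\bar\beta\ell)$. The terms $\bar\beta\ell$ sum geometrically to $O(T)$. The other terms sum to $O(\kappa^{1/3}+\kappa^{4/3}\log T)$. This is $O(\kappa^2+T)$, because $\kappa^{4/3}\log T\le\kappa^2+(\log T)^3$.
- **The answer token.** The starting time has absolute value at most $T$, and the final $D_j$ is $O(\kappa^{4/3}+T)$. So the initial answer logit is $O(\kappa^2+T)$ in absolute value.

Since $\kappa^2\le H$, the total is $O(H+T)$. Increasing $C$ if necessary completes the proof of Theorem 3.3. ∎

## C Proofs for the Example and the Consequences

**Proposition 3.1.** All values before the answer lie in $[1/4,3/4]$. Thus $|A_h|\ge1/4$ and $b(s,1)=\beta:=1/(4\kappa)$ for $h\le n$. A given bit decides the majority with probability

$$J=2^{-(n-1)}\binom{n-1}{(n-1)/2}\ge\sqrt{\frac2{\pi n}},$$

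by Wallis' inequality. Hence $\mathbb E[V(s_{h-1}1)-V(s_{h-1}0)]=-J/2$, and the $h$-th term of the sum in (3) equals $-\beta J/8$. Since $p_0=1/2$, the initial speed is $1-n\beta J/2\le1-\sqrt{2n/\pi}/(8\kappa)$. ∎

**Corollary 4.1.** If $H\le\kappa^2/4$, Theorem 3.2(i) gives $\frac d{dt}\log p\ge(1-p)/2$, so $W\le2\log2$. The other upper bounds are Theorem 3.2(ii) and (iii).

For the lower bound, let $C_1$ be the constant of Theorem 3.3 for $F\equiv5/8$ and $\varepsilon=1/8$. Suppose that $H\ge C_1^2\kappa^2$ and $\Lambda\ge2C_1H$, and take

$$T=\min\{\Lambda/(2C_1),\;e^{H/(C_1\kappa)}\}.$$

Then $T\ge1\ge C_1\kappa/\sqrt H$, so the theorem applies. The resulting instance has $p_t\in[1/2,3/4]$ on $[0,T]$ and $\log(1/q)\le C_1(H+T)\le\Lambda$. Hence $W^*\ge T/4$, and $C=8C_1^2$ suffices. ∎

**Proposition 4.2.** In (a), the sum in (3) has absolute value at most $\kappa^{-1}\sum_h\mathbb E\delta_h^2=p(1-p)/\kappa$.

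In (b), write $\tilde r=r+b(o)$. The expected advantages telescope along a response, so $\frac d{dt}\log\pi(o)=\tilde r(o)-\mathbb E\tilde r$. The speed is therefore $1+\mathbb E[b\mid r=1]-\mathbb E[b\mid r=0]$, which lies in the stated interval.

In (c), the clipped bonus at a prefix $s$ takes one value $b_+(s)$ on success and another value $b_-(s)$ on failure, both in $[0,1/\kappa]$. Thus $b(s,a)=b_-(s)+(b_+(s)-b_-(s))V(sa)$, and

$$\mathbb E[\delta_hb\mid s_{h-1}=s]=(b_+(s)-b_-(s))\,\mathbb E[\delta_h^2\mid s_{h-1}=s].$$

The sum in (3) is again at most $p(1-p)/\kappa$ in absolute value. ∎
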